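# How Small Can a Robust Embedding Be? A Sharp Threshold for Vertical Federated Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Vertical Federated Learning (VFL), each client maps its features continuously to an embedding, and a server classifies from the embeddings alone. Communication-efficient adversarial training fixes the embedding dimension in advance. We ask how large this dimension must be for a robust model to exist. Consider $n$ samples whose two classes are at $\ell_\infty$ distance at least 1, attacked with radius $\epsilon$. For $1/4\le\epsilon<1/2$, the worst-case dimension is exactly $\lfloor n/2\rfloor$. For every $\epsilon<1/4$ it is $O(\log^2 n\log\log n)$, regardless of the number of clients and features. The exponent 2 is optimal for $1/6\le\epsilon<1/4$. Metric embedding methods give only polynomial bounds. With one more factor of $\log\log n$, a single bit per coordinate suffices, even if a constant fraction of every message is corrupted. Our encoder iterates an entropy-regularized convex program, and a sampling argument shows that its range has small Hellinger entropy.

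## 1 Introduction

VFL trains a model on samples whose features are divided among several clients. Each client applies a bottom model and uploads the result, so the forward communication is proportional to the embedding dimension. CE-VFAL [Man *et al.*] makes adversarial training of such models cheaper through lazy propagation, zeroth-order backward messages and 8-bit forward messages. Its experiments keep the dimension at 128. This leaves a prior question open: **how many coordinates must each client send before any training method can reach robustness?**

**Threat model.** We consider the two inference-time attacks described by Man *et al.* Raw features may be perturbed, here within an $\ell_\infty$ ball. Embeddings may also be altered in transit. The attacker knows all models.

The available bounds are far apart. For centralized ReLU networks, Yu *et al.* [2024] and Egosi *et al.* [2025] relate width to robust memorization. Their bottleneck is a linear first layer, and the logarithmic-width constructions need a radius that shrinks with the input dimension. For nonlinear encoders in Hilbert space, Cohen *et al.* [2022] obtain logarithmic dimension from random projection and Kirszbraun's theorem. The analogous tool for $\ell_\infty$ is the embedding of Matoušek [1996], which has distortion $2q-1$ and dimension $O(qn^{1/q}\log n)$. Extended coordinatewise, it handles $\epsilon<1/(4q-2)$. The same paper shows that constant distortion requires polynomial dimension, so this route cannot give a polylogarithmic bound.

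The closest results in form concern sign matrices. Frick *et al.* [2026] use small triangulations of projective space to construct sign complexes of coindex roughly $\log^2 n$. Zhang [2026] gives sharp logarithmic-product bounds for list replicability, which is governed by covers of bounded multiplicity. There, each cell of a cover must share one accurate hypothesis, whereas our encoders must keep all distant pairs apart. We know of no reduction from our problem to that one, and we use neither result.

**Observation.** A client does not know which samples the server will need to tell apart, because that depends on the other clients. If $\epsilon<1/4$, the index of its nearest training sample always carries enough information. However, a neural encoder is continuous and the index is not. Replacing the index by a soft assignment restores continuity, but produces a vector in an $(n-1)$-dimensional simplex. The task is to compress this vector continuously.

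**Contributions.**

1. We show that the required dimension drops from exactly $\lfloor n/2\rfloor$ to $O(\log^2n\log\log n)$ when the radius falls below a quarter of the class separation. The upper bound holds in every metric space.
2. We give an explicit encoder whose messages have $O(\log^2n\,(\log\log n)^2)$ bits and withstand both attacks at once.
3. We construct datasets that need dimension $\Omega(\log^2n/\log\log n)$ at radius $1/6$. Thus, just below the threshold, continuity squares the message length up to $\log\log n$ factors.

## 2 Preliminaries

We write $\|\cdot\|$ for the $\ell_\infty$ norm and $t_+=\max(t,0)$. Logarithms are natural unless marked. The probability simplex on $[n]$ is $\Delta_n$, its uniform element is $u$, and $\mathrm{KL}$ is relative entropy. The entrywise root $\sqrt\nu$ of $\nu\in\Delta_n$ is a Euclidean unit vector, and
$$\|\sqrt\nu-\sqrt{\nu'}\|_2^2\le \mathrm{KL}(\nu\|\nu').\tag{1}$$

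**Vertical Federated Learning.** Sample $i$ has features $x_i=(x_{i,1},\dots,x_{i,C})$ and label $y_i\in\{\pm1\}$. Client $c$ holds $x_{i,c}\in\mathbb R^{d_c}$. The dataset is *separated* if $\|x_i-x_j\|\ge1$ whenever $y_i\ne y_j$. A *model of dimension $k$* consists of continuous encoders $f_c:\mathbb R^{d_c}\to\mathbb R^k$ and an arbitrary server function $f_s$.

**Definition 1. *Robust Embedding Dimension.*** A model is $\epsilon$-robust if
$$f_s\big(f_1(x_{i,1}+\eta_1),\dots,f_C(x_{i,C}+\eta_C)\big)=y_i\qquad\text{for all } i \text{ and all } \|\eta\|\le\epsilon .$$
For $n\ge2$ and $0<\epsilon<1/2$, let $k(n,\epsilon)$ be the least $k$ such that every separated dataset with at most $n$ samples has an $\epsilon$-robust model of dimension $k$. The numbers $C$ and $d_c$ are unrestricted.

The question needs both the attack and the vertical split. Without an attack, each client can send one generic linear functional. With a single client, the distance to the positive class suffices.

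Let $B_{i,c}$ be the closed $\epsilon$-ball around $x_{i,c}$. We call $f_c$ *separating* if
$$f_c(B_{i,c})\cap f_c(B_{j,c})=\emptyset\qquad\text{whenever }\|x_{i,c}-x_{j,c}\|\ge1 .$$
Two samples with different labels are at distance at least 1 on some client. So if all encoders are separating, perturbed samples with different labels never produce the same tuple of messages, and a robust $f_s$ exists.

**Tools.** Besides standard concentration bounds and Dudley's entropy integral, we use three theorems.

- *Borsuk–Ulam.* If $k<p$, every continuous $f:\partial[-1,1]^p\to\mathbb R^k$ satisfies $f(z)=f(-z)$ for some $z$.
- *Kirszbraun.* A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
- *Random hyperplanes* [Plan and Vershynin, 2014, Theorem 1.5]. There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Let $S\subset\mathbb R^n$ consist of unit vectors, and put $W(S)=\mathbb E\sup_{v\in S}|\langle g,v\rangle|$ with $g$ standard Gaussian. Let $G$ be a standard Gaussian $k\times n$ matrix with $k\ge\kappa_1\delta^{-6}W(S)^2$. With probability at least $1-2e^{-\kappa_2\delta^2k}$, for all $v,v'\in S$, the fraction of coordinates where $\operatorname{sign}Gv$ and $\operatorname{sign}Gv'$ differ is within $\delta$ of $\angle(v,v')/\pi$.

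## 3 Methodology

We construct a separating encoder for $\epsilon<1/4$ in three stages: (1) a soft assignment to the training samples, (2) a stack of entropic layers, and (3) a random projection. Fix a client and abbreviate $p_i=x_{i,c}$ and $B_i=B_{i,c}$. The lemmas of this section are proved in Appendix A.

### 3.1 Soft Assignment

For a local feature vector $z$, let $\mu(z)\in\Delta_n$ be proportional to the weights
$$\gamma_j(z)=\big(\tfrac14-\|z-p_j\|\big)_++\big(\min_l\|z-p_l\|-\epsilon\big)_+ .\tag{2}$$
Let $V_i=\{j:\|p_i-p_j\|<1/2\}$.

**Lemma 1. *Localization.*** *The map $z\mapsto\mu(z)$ is well defined and continuous. If $z\in B_i$, then $\mu(z)$ is supported on $V_i$. If $\|p_i-p_j\|\ge1$, then $V_i\cap V_j=\emptyset$.*

It is therefore enough to preserve the masses of $V_1,\dots,V_n$ to constant accuracy.

### 3.2 Entropic Layers

Let $A\in[-1,1]^{m\times n}$ be a matrix whose set of rows is closed under negation. Given $\sigma,\tau>0$, define
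$$\Phi(\xi)=\sigma\log\Big(\frac1m\sum_{i=1}^m e^{\xi_i/\sigma}\Big),\qquad T(\mu)=\operatorname*{argmin}_{\nu\in\Delta_n}\ \Phi\big(A(\nu-\mu)\big)+\tau\,\mathrm{KL}(\nu\|u).\tag{3}$$
Here $\Phi$ is the usual smoothed maximum [Nesterov, 2005]. The layer $T$ spreads $\mu$ out while keeping $A\mu$ nearly fixed. Put $\Gamma=1/(2\sigma\tau)$.

**Lemma 2. *Drift.*** *The map $T:\Delta_n\to\Delta_n$ is well defined and continuous. For every $\mu$ and $J$,*
$$\|A(T^J\mu-\mu)\|\le J\sigma\log m+\tau\log n .$$

**Sampling error.** The output of a layer can be predicted from a few samples of its input. This is a relative-entropy form of Maurey's empirical method [Pisier, 1981].

**Lemma 3. *Sampling Error.*** *If $\hat\mu$ is the empirical distribution of $s$ independent samples from $\mu$, then*
$$\mathbb E\,\mathrm{KL}(T\mu\,\|\,T\hat\mu)\le\Gamma/s .$$

### 3.3 Shrinking the Range

Suppose an observer knows the input of a layer to within relative entropy $K$. Each sample of that input then costs $K$ nats to describe. By Lemma 3, $2\Gamma/K$ samples determine the output to within $K/2$. Every layer thus halves the observer's error at the same cost $2\Gamma$. The next lemma makes this precise.

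**Lemma 4. *Packing Bound.*** *Let $J\ge2$, $\Gamma\ge\log(2n)$ and $S=\{\sqrt{T^J\mu}:\mu\in\Delta_n\}$. Let $N(\rho)$ be the largest size of a subset of $S$ with pairwise Euclidean distances at least $\rho$. For $0<\rho\le2$,*
$$\log N(\rho)\le4\Gamma J+96\,\Gamma^2\,2^{-J}\rho^{-2}.$$

The passage from information to packing is a Fano-type argument, as in [Yang and Barron, 1999]. Iterating a map that preserves few directions is in the spirit of dimension bounds for attractors [Douady and Oesterlé, 1980]. The samples appear only in the analysis, and the layers themselves are deterministic.

### 3.4 Algorithm

Let $A$ have the $m=2n$ rows $\pm\mathbf 1_{V_i}$, and set
$$L=\log(2n),\quad J=\lceil4\log_2L\rceil,\quad\tau=\frac1{32L},\quad\sigma=\frac1{32JL},\quad\text{so that }\ \Gamma=512JL^2.\tag{4}$$

> **Algorithm 1: Client encoder**
>
> **Input:** local features $z$ and a fixed Gaussian matrix $G\in\mathbb R^{k\times n}$.
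> 1. Compute $\nu\leftarrow\mu(z)$ by (2).
> 2. Repeat $J$ times: $\nu\leftarrow T(\nu)$, by solving the convex program (3).
> 3. Set $\phi(z)=\sqrt\nu$.
>
> **Output:** the embedding $G\phi(z)$, transmitted as $\operatorname{sign}G\phi(z)$.

**Lemma 5. *Feature Map.*** *Under (4), $\phi$ is continuous and takes values in $S$. If $\|p_i-p_j\|\ge1$, $z\in B_i$ and $z'\in B_j$, then $\langle\phi(z),\phi(z')\rangle\le1/2$. Moreover, with $\kappa=2^{25}$,*
$$\log N(\rho)\le\kappa J^2(L^2+\rho^{-2})\qquad(0<\rho\le2).\tag{5}$$

## 4 Dimension Analysis

All implied constants below are absolute. In particular, they do not grow as $\epsilon$ approaches $1/4$.

**Theorem 1.** *The robust embedding dimension satisfies the following.*

*(a) If $1/4\le\epsilon<1/2$, then $k(n,\epsilon)=\lfloor n/2\rfloor$.*

*(b) If $\epsilon<1/4$, then $k(n,\epsilon)=O(\log^2n\,\log\log n)$.*

*(c) If $\epsilon\ge1/6$, then $k(n,\epsilon)=\Omega(\log^2n/\log\log n)$.*

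*(d) For every $\epsilon$, $k(n,\epsilon)\ge\lfloor\log n/\log(\lceil1/\epsilon\rceil+1)\rfloor$.*

**Theorem 2.** *Let $\epsilon<1/4$. For some $k=O(\log^2n\,(\log\log n)^2)$, each client's matrix $G$ has the following property with probability at least $1-2e^{-\Omega(k)}$. Whenever $\|p_i-p_j\|\ge1$, $z\in B_i$ and $z'\in B_j$, the $k$-bit messages of Algorithm 1 for $z$ and $z'$ differ in at least $k/4$ positions.*

*With such matrices, every separated dataset has a server function that is $\epsilon$-robust even when the attacker also flips fewer than $k/8$ bits of every client's message.*

**Corollary 1.** *If a metric space is covered by $n$ closed balls of radius $\epsilon<r$, it admits a continuous map to $\mathbb R^k$ with $k=O(\log^2n\log\log n)$ whose fibers have diameter at most $6r$.*

**Remark 1.** For $1/6\le\epsilon<1/4$, a continuous encoder followed by a scalar quantizer with a fixed number of bits, as in CE-VFAL, needs $(\log n)^{2+o(1)}$ bits in the worst case. Theorem 2 gives the upper bound. Theorem 1(c) gives the lower bound, since the quantizer can be absorbed into $f_s$. Without continuity, $\lceil\log_2n\rceil$ bits suffice, because the index of the sample nearest to $z\in B_i$ lies in $V_i$.

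**Remark 2.** The images $f_c(B_i)$ are compact, so separation survives sufficiently accurate uniform approximation. Theorem 1(b) therefore also holds for ReLU encoders. It and Theorem 2 hold for any number of classes.

**Proof Sketch.** By Lemma 5, $\phi$ sends distant balls to sets at Euclidean distance at least 1, inside a set of entropy $O(J^2L^2)$. Random hyperplanes then give Theorem 2. The same entropy bound holds down to scale $1/L$, so a projection of much larger distortion is acceptable. This saves a factor $\log L$ and gives Theorem 1(b). Appendix B proves the upper bounds, and Section 5 proves the lower bounds.

## 5 Hard Datasets

### 5.1 Setup

Each dataset has two clients, and only the first is attacked. Applying Borsuk–Ulam to continuous encoders follows DeVore *et al.* [1989].

**Lemma 6. *Antipodal Datasets.*** *Let $P\subset\mathbb R^d$ be finite, with $P=-P$ and $\|v\|\ge1/2$ for all $v\in P$. Let $F:\partial[-1,1]^p\to\mathbb R^d$ be odd and continuous, with every $F(z)$ within distance $\epsilon$ of $P$. Then $k(n,\epsilon)\ge p$ for all $n\ge|P|$.*

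*Proof.* Write $P=\{\pm v_1,\pm v_2,\dots\}$. For each $j$, take the sample $(v_j,j)$ with label $+1$ and the sample $(-v_j,j)$ with label $-1$. The second client holds the integer $j$. This dataset is separated.

If $k<p$, Borsuk–Ulam gives $z$ with $f_1(F(z))=f_1(-F(z))$. After replacing $z$ by $-z$ if necessary, $\|F(z)-v_j\|\le\epsilon$ for some $j$. Then $(F(z),j)$ and $(-F(z),j)$ are admissible perturbations of oppositely labeled samples, and they produce identical messages. ∎

### 5.2 Lower Bounds at Three Radii

Since $k(n,\epsilon)$ is nondecreasing in $\epsilon$, it suffices to treat the smallest radius in each range.

**Radius $1/4$.** Take $p=\lfloor n/2\rfloor$ and $F(z)=z/4$, and let $P$ consist of the standard basis vectors of $\mathbb R^p$ multiplied by $\pm1/2$. If $z_j=\pm1$, then $z/4$ is within $1/4$ of $\pm1/2$ times the $j$-th basis vector. This proves the lower bound in (a). For example, dimension 128 fails on a dataset of 258 samples.

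**Radius $1/6$.** We adapt the block pattern behind the small triangulations of projective space of Adiprasito *et al.* [2022], with block sizes balanced as in [Frankl *et al.*, 2021].

Let $p=ab$ and view $z$ as an $a\times b$ array with rows $z_r$. Index the features by pairs $(r,\theta)\in[a]\times\{\pm1\}^b$, and set
$$F(z)_{r,\theta}=\tfrac13\Big(\max_j\theta_jz_{rj}\Big)_+-\tfrac13\Big(\max_j(-\theta_jz_{rj})\Big)_+ .$$
This map is odd and continuous. For each $(r^*,\theta^*,e,s)\in[a]\times\{\pm1\}^b\times[b]^a\times\{\pm1\}^a$, put into $P$ the vector
$$v_{r,\theta}=\begin{cases}\pm1/2&\text{if }(r,\theta)=(r^*,\pm\theta^*),\\ s_r\theta_{e_r}/6&\text{otherwise.}\end{cases}$$
Negating $\theta^*$ and $s$ negates $v$, so $P=-P$.

Given $z$, choose a row $r^*$ with $\|z_{r^*}\|=1$, and let $\theta^*$ be its sign pattern. In each row $r$, let $e_r$ be the position of an entry of largest modulus, and let $s_r$ be its sign. Zeros receive arbitrary signs. We check that $\|F(z)-v\|\le1/6$.

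- At $(r^*,\pm\theta^*)$, the value of $F(z)$ is $\pm1/3$ and that of $v$ is $\pm1/2$.
- At any other feature with $s_r\theta_{e_r}=1$, the first maximum equals $\|z_r\|$ and the second is at most $\|z_r\|$. Hence $F(z)_{r,\theta}\in[0,1/3]$, while $v_{r,\theta}=1/6$.
- The case $s_r\theta_{e_r}=-1$ is symmetric.

For $n\ge256$, choose $b=\lfloor\frac12\log_2n\rfloor$ and $a=\lfloor b/\log_2(4b)\rfloor\ge1$. Then
$$|P|\le a\,2^b(2b)^a\le2^b(4b)^a\le4^b\le n .$$
Lemma 6 gives $k(n,1/6)\ge ab=\Omega(\log^2n/\log\log n)$, which is (c).

**Small radii.** Let $q=\lceil1/\epsilon\rceil$ and $F(z)=z/2$. Let $P$ consist of the points of $\partial[-1/2,1/2]^p$ with all coordinates in $\{-1/2+l/q:0\le l\le q\}$. Rounding each coordinate moves $F(z)$ to $P$ by at most $\epsilon$, and $|P|\le(q+1)^p$. This proves (d).

## 6 Conclusions

The embedding dimension needed for robust vertical inference is linear in the number of samples once the attack radius reaches a quarter of the class separation. It is polylogarithmic at every smaller radius, and equals $(\log n)^{2+o(1)}$ on $[1/6,1/4)$.

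Two gaps remain. Our bounds on that interval differ by a factor $(\log\log n)^2$, and for fixed $\epsilon<1/6$ we place the exponent only between 1 and 2. The results concern the existence of robust models on a given dataset. The constants are large, and we do not show that gradient training finds these encoders or that the server function is efficiently computable.

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

If $\min_l\|z-p_l\|\le\epsilon$, the first term of (2) is positive for a nearest sample. Otherwise the second term is positive. So the weights have positive sum, and $\mu$ is continuous.

For $z\in B_i$ the second term vanishes. Then $\gamma_j(z)>0$ implies $\|p_j-p_i\|<1/4+\epsilon<1/2$. Finally, a common element of $V_i$ and $V_j$ forces $\|p_i-p_j\|<1$. ∎

### A.2 Proof of Lemma 2

The objective in (3) is jointly continuous on the compact set $\Delta_n\times\Delta_n$ and strictly convex in $\nu$. Its minimizer is therefore unique and continuous in $\mu$.

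Since the rows of $A$ are closed under negation, $\Phi(Av)\ge\|Av\|-\sigma\log m$. Also $\Phi(0)=0$. Comparing $T\mu$ with the candidate $\nu=\mu$ gives
$$\|A(T\mu-\mu)\|\le\sigma\log m+\tau\big(\mathrm{KL}(\mu\|u)-\mathrm{KL}(T\mu\|u)\big).$$
Apply this to $\mu,T\mu,\dots,T^{J-1}\mu$ and add. The entropy terms telescope to at most $\tau\log n$. ∎

### A.3 Proof of Lemma 3

Let $\nu=T\mu$ and $w=\nabla\Phi(A(\nu-\mu))\in\Delta_m$. Define $\hat\nu$ and $\hat w$ from $\hat\mu$ in the same way. The vectors $w$ and $\hat w$ are strictly positive. So are $\nu$ and $\hat\nu$, because $\Phi$ is smooth and $t\log t$ has slope $-\infty$ at 0.

The optimality condition and the formula for $\nabla\Phi$ give, up to multiples of the all-ones vector,
$$\tau\log\nu=-A^\top w,\qquad\sigma\log w=A(\nu-\mu).$$
The same holds with hats. Put $\xi=A(\mu-\hat\mu)$. Differences of probability vectors are orthogonal to constants, so
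$$\begin{aligned}\tau\langle\nu-\hat\nu,\log\nu-\log\hat\nu\rangle&=-\langle w-\hat w,A(\nu-\hat\nu)\rangle,\\ \sigma\langle w-\hat w,\log w-\log\hat w\rangle&=\langle w-\hat w,A(\nu-\hat\nu)-\xi\rangle .\end{aligned}$$
Each inner product on the left is the sum of the relative entropies in both directions. Adding the equations and dropping two nonnegative terms yields
$$\tau\,\mathrm{KL}(\nu\|\hat\nu)+\sigma\,\mathrm{KL}(\hat w\|w)\le\langle\hat w-w,\xi\rangle .$$
The Gibbs variational inequality states that
$$\langle\hat w,\xi\rangle\le\sigma\,\mathrm{KL}(\hat w\|w)+\sigma\log\sum_iw_ie^{\xi_i/\sigma}.$$
Combining the last two inequalities,
$$\tau\,\mathrm{KL}(\nu\|\hat\nu)\le\sigma\log\sum_iw_ie^{\xi_i/\sigma}-\langle w,\xi\rangle .\tag{6}$$

The vector $w$ does not depend on the samples. Each $\xi_i$ is an average of $s$ independent centered variables, each confined to an interval of length 2. Hence $\mathbb E\langle w,\xi\rangle=0$, and Hoeffding's lemma gives $\mathbb E e^{\xi_i/\sigma}\le e^{1/(2s\sigma^2)}$. By Jensen's inequality, the right side of (6) has expectation at most $1/(2s\sigma)$. Dividing by $\tau$ finishes the proof. ∎

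### A.4 Proof of Lemma 4

Set $s_t=2^t$ for $0\le t\le J-2$, and $s_{J-1}=\lceil8\Gamma/\rho^2\rceil$. Since $\Gamma\ge1$ and $\rho\le2$, we have $s_{J-1}\le12\Gamma/\rho^2$.

A *transcript* is a tuple $\omega=(\omega_0,\dots,\omega_{J-1})$ with $\omega_t\in[n]^{s_t}$. It determines the distributions
$$\pi_0=u,\qquad\pi_{t+1}=T(\text{empirical distribution of }\omega_t),$$
all of which have full support. Define two kinds of laws on transcripts.

- Under $\mathbb Q$, given the earlier blocks, $\omega_t$ consists of $s_t$ independent samples from $\pi_t$. This law does not depend on $\mu$.
- Under $\mathbb P_\mu$, the blocks are independent, and $\omega_t$ consists of $s_t$ independent samples from $\mu_t=T^t\mu$.

Lemma 3 gives
$$\mathbb E_{\mathbb P_\mu}\mathrm{KL}(\mu_t\|\pi_t)\le\Gamma/s_{t-1}\qquad(1\le t\le J).\tag{7}$$
Also $\mathrm{KL}(\mu_0\|\pi_0)\le\log n$. By the chain rule,
$$\begin{aligned}\mathrm{KL}(\mathbb P_\mu\|\mathbb Q)&=\sum_{t=0}^{J-1}s_t\,\mathbb E_{\mathbb P_\mu}\mathrm{KL}(\mu_t\|\pi_t)\\&\le\log n+2\Gamma(J-2)+48\,\Gamma^2\,2^{-J}\rho^{-2}=:H .\end{aligned}$$

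Let $E_\mu$ be the set of transcripts with $\|\sqrt{\pi_J}-\sqrt{\mu_J}\|_2<\rho/2$. By (1), (7) and Markov's inequality,
$$1-\mathbb P_\mu(E_\mu)\le\frac{4\Gamma}{s_{J-1}\rho^2}\le\frac12 .$$
Data processing, applied to the indicator of $E_\mu$, gives
$$H\ge\mathbb P_\mu(E_\mu)\log\frac1{\mathbb Q(E_\mu)}-\log2 .$$
Hence $\mathbb Q(E_\mu)\ge e^{-2H}/4$.

Points of $S$ at distance at least $\rho$ have disjoint sets $E_\mu$. Therefore $\log N(\rho)\le2H+2\log2$. The claim follows because $2\log(2n)\le8\Gamma$. ∎

### A.5 Proof of Lemma 5

Continuity follows from Lemmas 1 and 2. Under (4), the drift in Lemma 2 is at most $1/16$. Let $\nu=T^J\mu(z)$ and $\nu'=T^J\mu(z')$. By Lemma 1, $\mu(z)$ gives $V_i$ mass 1 and $\mu(z')$ gives it mass 0. Hence $\nu([n]\setminus V_i)\le1/16$ and $\nu'(V_i)\le1/16$. Cauchy–Schwarz on $V_i$ and on its complement gives
$$\langle\sqrt\nu,\sqrt{\nu'}\rangle\le\tfrac14+\tfrac14 .$$
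For (5), note that $J\ge2$, and substitute $\Gamma=512JL^2$ and $2^{-J}\le L^{-4}$ into Lemma 4. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Theorem 2

Let $\mathcal N$ be a maximal $n^{-1/2}$-separated subset of $S$. Since $\mathbb E\|g\|_2\le\sqrt n$, we have $W(S)\le W(\mathcal N)+1$. The covering number of $\mathcal N$ at scale $\rho$ is at most $N(\max(\rho,n^{-1/2}))$. Dudley's inequality and (5) give
$$W(S)\le2+O(J)\int_0^2\Big(L+\frac1{\max(\rho,n^{-1/2})}\Big)\,d\rho=O(JL).$$

Apply the random hyperplane theorem with $\delta=1/12$ and $k=O(J^2L^2)$. By Lemma 5, the relevant pairs $\phi(z),\phi(z')$ have angle at least $\pi/3$. Their messages therefore differ in a fraction at least $1/3-1/12=1/4$ of the positions.

No word is at Hamming distance less than $k/8$ from both messages. So the received tuples for different labels never coincide, and a robust server function exists. ∎

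### B.2 Proof of Theorem 1(b)

If $L<1000$, then $J$ is bounded, and the encoders $G\phi$ of Theorem 2 suffice. Assume $L\ge1000$. We project a net and extend the projection, as Cohen *et al.* [2022] do, but allow large distortion.

Let $\mathcal N$ be a maximal $(1/L)$-separated subset of $S$. By (5), $\log|\mathcal N|\le H_0:=2\kappa J^2L^2$. Put
$$k=\lceil8H_0/\log L\rceil=O(L^2\log L),$$
and let $M=G/\sqrt k$ for a standard Gaussian $k\times n$ matrix $G$. For a unit vector $v$, the chi-square Chernoff bound gives $\Pr(\|Mv\|_2\le t)\le(\sqrt e\,t)^k$ for $t\le1$. Gaussian concentration gives $\Pr(\|Mv\|_2\ge1+t)\le e^{-kt^2/2}$. Thus
$$(eL)^{-1/2}\le\|Mv\|_2\le\Lambda:=1+\sqrt{\log L}$$
fails with probability at most $2L^{-k/2}\le2e^{-4H_0}$. The net has at most $e^{2H_0}$ pairs, so some $M$ satisfies both bounds on all normalized differences of its points.

By Kirszbraun's theorem, $M|_{\mathcal N}$ extends to a $\Lambda$-Lipschitz map $\Psi:\mathbb R^n\to\mathbb R^k$. Let $v,v'\in S$ satisfy $\|v-v'\|_2\ge1$. Passing to net points within distance $1/L$ gives
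$$\|\Psi(v)-\Psi(v')\|_2\ge\frac{1-2/L}{\sqrt{eL}}-\frac{2\Lambda}{L}>0,$$
where the last inequality uses $L\ge1000$.

Unit vectors with inner product at most $1/2$ are at distance at least 1. By Lemma 5, $\Psi\circ\phi$ is therefore a continuous separating encoder. ∎

### B.3 Proof of the Upper Bound in Theorem 1(a)

Let $I$ index the smaller class, so $|I|\le\lfloor n/2\rfloor$. On input $z$, client $c$ sends $(\|z-x_{i,c}\|)_{i\in I}$. The server outputs the label of that class exactly when, for some $i\in I$, all clients report a distance at most $\epsilon$. Every perturbed sample of that class passes this test. No perturbed sample of the other class does, because $2\epsilon<1$. ∎

### B.4 Proof of Corollary 1

Rescale so that $r=1/4$, and let $p_1,\dots,p_n$ be the centers of the balls. The feature space enters the construction only through Lemma 1, whose proof is valid in any metric space. If $z\in B_i$ and $z'\in B_j$ have the same image under $\Psi\circ\phi$, then $p_i$ and $p_j$ are at distance less than 1. Hence $z$ and $z'$ are at distance less than $1+2\epsilon<6r$. ∎
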